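# Deep Negative Mixtures on Random Region Graphs: Flattening and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth and negative parameters can each make a probabilistic circuit (PC) exponentially smaller. We show that neither advantage carries over to log-likelihood when the region graph is drawn at random, as it often is in practice. For every data distribution and every fixed $\varepsilon>0$, a shallow positive mixture of polynomial size matches the best circuit on a random region graph in KL divergence, up to a factor $1+\varepsilon$ and a logarithmic additive term. The circuit may have any depth, and it may be monotonic, squared or complex. For mixtures of such circuits over $n$ variables, the additive term is $\widetilde{\mathcal O}(\sqrt n)$. The positive mixture is obtained by sampling alone. We also prove that a shallow negative mixture with $K$ components is within $3\log K$ nats of a positive one with $K^2$ components, in any dimension, and that the order $\log K$ is optimal. By contrast, on a well-chosen region graph a squared circuit can beat every polynomial-size monotonic PC by $\Omega(n/\log^2 n)$ nats.

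## 1 INTRODUCTION

A mixture with factorized components models variables $\mathbf X=(X_1,\dots,X_n)$ by a density

$$p(\mathbf x)=\sum_{k=1}^K\theta_k\prod_{i=1}^n f_{k,i}(x_i).\tag{1}$$

We call it a *positive mixture* if the $f_{k,i}$ are densities and all $\theta_k\ge0$. If the parameters and the integrable functions $f_{k,i}$ may have any sign, we call it a shallow *negative mixture model* (NMM). Probabilistic circuits (PCs) nest such mixtures along a recursive partition of the variables, called a region graph.

Loconte et al. [2023] build shallow and deep NMMs by squaring. They prove that a shallow squared NMM can be exponentially smaller than any structured-decomposable monotonic PC. They then train deep squared PCs on random region graphs, following the RAT-SPN recipe of Peharz et al. [2019].

This separation, like its later extensions (Appendix C), concerns exact representation. A density estimator, however, is judged by its log-likelihood on a distribution that it usually cannot represent. How much log-likelihood can subtraction and depth gain?

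We answer this for both of the model classes above. Shallow NMMs gain only logarithmically many nats over positive mixtures of polynomial size (Section 2). Our main result, Theorem 3.1, concerns deep circuits on random region graphs. *On every data distribution, they are nearly matched by a shallow positive mixture of polynomial size* (Section 3).

We complement these upper bounds with lower bounds (Section 4). In particular, subtraction can gain a nearly linear number of nats when the region graph is adapted to the data.

## 2 SHALLOW NEGATIVE MIXTURES

Throughout, $n\ge2$ and logarithms are natural. Variables take values in standard Borel spaces, so they may be discrete or continuous. Densities refer to a product of $\sigma$-finite measures. We write $p(\mathbf x_A)$ for the marginal of $p$ on $A\subseteq[n]$.

A *squared* NMM with $K$ components is a density proportional to $(\sum_{k\le K}\theta_kc_k)^2$, where the $c_k$ are factorized and square-integrable.

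**Theorem 2.1.** For every shallow NMM $p$ with $K$ components, there is a positive mixture $q$ with at most $K^2$ components such that
$$\mathrm{KL}(p\,\|\,q)\le3\log K.$$
For a squared NMM with $K$ components, the same bound holds with at most $K^4$ components.

The proof is in Appendix B.2. The bound does not depend on the dimension, on the domains, or on how much the terms of Eq. (1) cancel.

For example, the functions that Loconte et al. [2023] use for their separation are squared NMMs with $\mathcal O(n)$ components. An exact monotonic representation needs size $2^{\Omega(n)}$. A positive mixture of polynomial size loses at most $3\log n+\mathcal O(1)$ nats on them, over all $n$ variables together.

## 3 DEEP NEGATIVE MIXTURES ON RANDOM REGION GRAPHS

We now allow arbitrary depth and drop the assumption that the model can represent the data. The region graph of a structured-decomposable circuit is a *vtree*: a rooted binary tree whose leaves are labeled bijectively by the variables. The *scope* of a node is the set of variables below it. We use only the following property of circuits.

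**Definition 3.1** (Width)**.** A function $p$ has *width at most $K$* on a vtree if, for every node with scope $A$, there are integrable functions $f_k,g_k$ such that
$$p(\mathbf x)=\sum_{k=1}^Kf_k(\mathbf x_A)\,g_k(\mathbf x_{[n]\setminus A}).$$

A circuit with at most $K$ units per scope has width at most $K$, whatever the signs of its parameters, and its square has width at most $K^2$ (Proposition A.1). The definition therefore covers monotonic and squared PCs, sums of compatible squares, hidden Markov models and Born machines.

**Random region graphs.** Fix any tree shape with $n$ leaves. Let $\Pi=(\pi_1,\dots,\pi_R)$ be independent, uniformly random labelings of its leaves. For a data density $d$, define

$$\mathsf{OPT}_{K,R}(d)=\mathbb E_\Pi\,\inf\ \mathrm{KL}\Big(d\,\Big\|\,\sum_{j=1}^R\theta_jp_j\Big).\tag{2}$$

The infimum ranges over convex weights $\theta_j$ and densities $p_j$ of width at most $K$ on $\pi_j$. Thus the parameters are trained perfectly after the region graphs have been drawn. With a balanced shape, this includes the models in the experiments of Loconte et al. [2023].

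**Flattening.** Algorithm 1 builds the competing positive mixture. Each component fixes some variables to sampled values and multiplies the resulting univariate conditionals.

---

**Algorithm 1** flatten$(d,M)$

**Input:** A density $d$ and an integer $M$.
**Output:** A positive mixture with $M+1$ components.

1. Let $r_0(\mathbf x)=\prod_id(x_i)$.
2. For $m=1,\dots,M$, independently:
   - Draw $A\subseteq[n]$ uniformly with $|A|=\lfloor n/2\rfloor$, and let $B=[n]\setminus A$.
   - Draw $j$ uniformly from $\{0,\dots,\lfloor n/2\rfloor\}$.
   - Draw $S\subseteq A$ and $T\subseteq B$ uniformly with $|S|=|T|=j$.
   - Draw $\mathbf x'_S$ and $\mathbf x'_T$ independently from their marginals under $d$.
   - Let $r_m(\mathbf x)=\prod_{i\in A}d(x_i\mid\mathbf x'_T)\prod_{i\in B}d(x_i\mid\mathbf x'_S)$.
3. Return $q=\frac1{M+1}\sum_{m=0}^Mr_m$.

---

**Theorem 3.1.** There is an absolute constant $C$ with the following property. Take any density $d$, any tree shape, integers $K,R\ge1$ and $\varepsilon\in(0,1]$. Let $N=2nKR/\varepsilon$ and $M=\lceil N^{C/\varepsilon^2}\rceil$. Then the output $q$ of Algorithm 1 satisfies

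$$\mathbb E\,\mathrm{KL}(d\,\|\,q)\le(1+\varepsilon)\,\mathsf{OPT}_{K,R}(d)+\mathcal O\!\left(\big(\varepsilon^{-2}+\sqrt{n\log R}\big)\log N\right),$$

where the implied constant is absolute.

We give the proof in Appendix B.3. For a single region graph, the square root vanishes.

Conversely, a positive mixture with $M$ components has width at most $M$ on every vtree. So, up to polynomial size and the stated error, circuits on random region graphs and shallow positive mixtures are equally good density models.

**Corollary 3.1.** Suppose each variable takes at most $v$ values, and $K,R$ are polynomial in $n$. For every fixed $\varepsilon\in(0,1]$ and every $d$, some positive mixture $q$ of polynomial size satisfies
$$\tfrac1n\mathrm{KL}(d\,\|\,q)\le\tfrac1n\mathsf{OPT}_{K,R}(d)+\varepsilon\log v+o(1).$$

This follows because the uniform distribution gives $\mathsf{OPT}_{K,R}(d)\le n\log v$. The corollary remains true if one keeps the best of $2^{o(n/\log^2n)}$ random draws of the region graphs (Remark B.1).

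Algorithm 1 never sees the circuits it competes with. If $d$ is given by a smooth and decomposable PC over categorical variables, all the required conditionals are tractable. For fixed $\varepsilon$, the algorithm then distills $d$ in polynomially many arithmetic operations.

**Why flattening works.** Cut the vtree into blocks of about $b$ variables. A circuit gains at most $\log K$ nats per cut over a model that treats the blocks as independent, even if it subtracts. Since the labels are random, its loss is therefore bounded below in terms of the entropy of $b$ random variables.

A factorized model that is told the values of about $b$ random variables achieves nearly the same loss per variable. Resampling these values from the opposite half of the variables reduces the information that must be supplied. We choose the largest $b$ for which our bound on this information is still $\mathcal O(\varepsilon^{-1}\log N)$. At that scale, the circuit's gain from the cuts is only an $\varepsilon$-fraction of its error, up to a logarithmic term.

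## 4 LIMITS OF FLATTENING

The results of this section are proved in Appendix B.4. The first two hold against all smooth and decomposable monotonic PCs, structured or not.

**The logarithmic term is necessary.** Theorem 2.1 has the right order, even if the positive model may be deep.

**Theorem 4.1.** For every $C\ge1$ there is $c>0$ such that, for arbitrarily large $K$, some squared NMM $p$ with $K$ components over $\mathcal O_C(\log K)$ variables satisfies $\mathrm{KL}(p\,\|\,q)\ge c\log K$ for every monotonic PC $q$ of size at most $K^C$.

**Subtraction helps on the right region graph.** The randomness assumption in Theorem 3.1 cannot be dropped.

**Theorem 4.2.** Let $s\ge2$, $b=\lceil16(1+2\log s)^2\rceil$ and $n\ge3b$. There is a squared structured-decomposable PC $p$ over $n$ variables, of width at most $(b+1)^2$, such that every monotonic PC $q$ of size at most $s$ satisfies
$$\mathrm{KL}(p\,\|\,q)\ge\tfrac14\lfloor n/(3b)\rfloor=\Omega(n/\log^2s).$$

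**The exponent must grow with the accuracy.** Depth can give a polynomial saving, even on a random region graph.

**Proposition 4.1.** Let $g\ge2$ be a power of two, $\varepsilon=1/(10g)$, and $n$ a sufficiently large power of two. Use the balanced tree shape. For every $K\ge2$ there is a distribution $d$ such that every positive mixture $q$ with at most $K^{1/(200\varepsilon)}$ components satisfies
$$\mathrm{KL}(d\,\|\,q)\ge(1+\varepsilon)\,\mathsf{OPT}_{K,1}(d)+\tfrac12\varepsilon n\log K.$$

Fixing a large $n$ and letting $K$ grow shows that the best exponent in Theorem 3.1 lies between $\Omega(1/\varepsilon)$ and $\mathcal O(1/\varepsilon^2)$.

## 5 CONCLUSIONS

Measured by log-likelihood per variable, depth and subtraction save at most a polynomial factor in size on random region graphs. Larger savings require a region graph chosen for the data, so structure learning is necessary to realize them.

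Our polynomial is large. The results are therefore consistent with the gains that Loconte et al. [2023] observe between models of equal size. Algorithm 1 also needs the conditionals of $d$, and its univariate factors need not belong to a prescribed family such as Gaussians.

We leave three questions open: the exact exponent, whether the term $\sqrt{n\log R}$ can be made polylogarithmic, and whether Theorem 2.1 has an analogue for Gaussian components with arbitrary covariances.

## A CIRCUITS

A *circuit* is a directed acyclic graph of univariate input functions, products and weighted sums. Its *size* is its number of edges. It is *smooth* if the inputs of each sum have the same scope, and *decomposable* if the inputs of each product have disjoint scopes. It is *monotonic* if all weights and input functions are non-negative. A smooth and decomposable circuit is *structured-decomposable* on a vtree if every product splits its scope as some node of the vtree does.

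**Proposition A.1.** Let $c$ be structured-decomposable on a vtree, with real or complex parameters and at most $K$ units of each scope. If its input functions are integrable, then $c$ has width at most $K$. If they are square-integrable, then $|c|^2$ has width at most $K^2$.

*Proof.* Fix a node with scope $A$. Every monomial in the expansion of $c$ passes through exactly one product or input unit with scope $A$. Grouping monomials by that unit gives $c=\sum_{k\le K}f_k(\mathbf x_A)g_k(\mathbf x_{[n]\setminus A})$. Each factor is a finite sum of products of input functions on distinct variables, so it inherits their integrability. Multiplying by the complex conjugate gives $K^2$ terms. □

## B PROOFS

### B.1 PRELIMINARIES

Inequalities between densities hold almost everywhere. We write $Z_+$ and $Z_-$ for the positive and negative parts of $Z$. If $P$ is a probability measure, $Q$ has mass at most one and $Z=\log(dP/dQ)$, then under $P$

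$$\mathbb EZ\ge0,\qquad\Pr(Z<-a)\le e^{-a},\qquad\mathbb EZ_-\le1.\tag{3}$$

The first two follow from $\mathbb Ee^{-Z}\le1$, and the third by integrating the second.

The next lemma is the only place where Theorem 3.1 uses width. Its bound is unaffected by cancellation.

**Lemma B.1** (Envelopes)**.** Let $p\ge0$ have width at most $K$. For every node $v$ with scope $A$ and every $F\subseteq A$, there is a density $u_{v,F}$ over $\mathbf X_F$ such that
$$p(\mathbf x_S)\le K\,u_{v,F}(\mathbf x_F)\,p(\mathbf x_{S\setminus F})\qquad\text{for all }S\text{ with }S\cap A=F.$$
Here $p(\mathbf x_\varnothing)$ is the total mass of $p$, and $u_{v,\varnothing}=1$.

*Proof.* Let $\mathcal V\subseteq L^1$ be spanned by the marginals on $F$ of the functions $f_k$ in Definition 3.1. Its dimension $K'$ is at most $K$, and we may assume $K'\ge1$. By Auerbach's lemma, $\mathcal V$ has a basis of unit vectors $e_1,\dots,e_{K'}$ whose coordinate functionals have norm one. Hence every $f\in\mathcal V$ satisfies $|f|\le\|f\|_1\sum_k|e_k|$.

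Put $u_{v,F}=\frac1{K'}\sum_k|e_k|$. For fixed $\mathbf x_{S\setminus F}$, the function $\mathbf x_F\mapsto p(\mathbf x_S)$ lies in $\mathcal V$. It is non-negative, so its norm is $p(\mathbf x_{S\setminus F})$. □

**Reference measure.** Let $\mathsf{TC}(d)$ be the total correlation of $d$, that is, its KL divergence from the product of its marginals. This is the smallest KL divergence from $d$ to a factorized density.

Applying Lemma B.1 at every leaf bounds each model in Eq. (2) by $(KR)^n$ times a factorized density. So $\mathsf{TC}(d)<\infty$ whenever $\mathsf{OPT}_{K,R}(d)<\infty$, and in particular when $d$ is a shallow NMM. If $\mathsf{OPT}_{K,R}(d)=\infty$, there is nothing to prove.

In Appendices B.2 and B.3, we therefore use the product of the marginals of the target $d$ as the reference measure. Each model becomes a non-negative function of mass at most one, with the same width bound. Its likelihood ratio with $d$ is unchanged, and $d(x_i)=1$ for all $i$.

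For a set $U$ with $d(U)>0$, consider the restriction $\rho=d(\cdot\mid U)$. Both $\log d(\mathbf X_A)$ and $\log\rho(\mathbf X_A)$ are $\rho$-integrable for every $A$, by $\mathsf{TC}(d)<\infty$, the bound $\rho\le d/d(U)$ and Eq. (3). All entropies $H(\mathbf X_A)=-\mathbb E_\rho\log\rho(\mathbf X_A)$ are thus finite. They may be negative, which does not affect the proofs.

**Entropy profile.** For such a $\rho$, let $H_j$ be the average of $H(\mathbf X_T)$ over sets of size $j$. Define
$$h_j=H_{j+1}-H_j,\qquad G(j)=H_j-\tfrac jnH_n.$$
The increment $h_j$ is the average of $H(X_i\mid\mathbf X_T)$ over $|T|=j$ and $i\notin T$, so it is non-increasing in $j$. It follows that $H_j/j$ is non-increasing [Han, 1978], and that $G$ is concave with $G(0)=G(n)=0$.

**Lemma B.2.** Let $T,A$ be uniformly random disjoint sets of sizes $j,a$, where $j\le a<n$ and $j\le n-a$. Then
$$\mathbb E\,I(\mathbf X_T;\mathbf X_A)\le\frac n{n-a}\,G(j).$$

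*Proof.* The case $j=0$ is trivial. Otherwise, the left side equals $G(j)+G(a)-G(a+j)$. Concavity gives $G(a+j)\ge(1-\frac j{n-a})G(a)$ and $G(a)\le\frac ajG(j)$. So the left side is at most $(1+\frac a{n-a})G(j)$. □

### B.2 SHALLOW NEGATIVE MIXTURES

*Proof of Theorem 2.1.* We first show that every partition $(A,B)$ of the variables satisfies

$$I(\mathbf X_A;\mathbf X_B)\le\log K.\tag{4}$$

It suffices to find a density $u$ with $p(\mathbf x)\le Ku(\mathbf x_A)p(\mathbf x_B)$. A shallow NMM has width at most $K$ on every vtree, so Lemma B.1 provides one.

For a squared NMM $p=c^2$, the functions $c(\cdot,\mathbf x_B)$ lie in a subspace of $L^2$ of dimension at most $K$. With an orthonormal basis $(e_k)$ of it, Cauchy–Schwarz gives $p(\mathbf x)\le p(\mathbf x_B)\sum_ke_k(\mathbf x_A)^2$, as required.

**Each half is nearly factorized given the other.** Choose $(A,B)$ uniformly with sizes $a,a'$ that differ by at most one. Let
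$$\mathsf{TC}(A\mid B)=\sum_{i\in A}H(X_i\mid\mathbf X_B)-H(\mathbf X_A\mid\mathbf X_B).$$
Since $a'\ge a-1$, we have $ah_{a'}\le H_a$. By Eq. (4),
$$\mathbb E\,\mathsf{TC}(A\mid B)=ah_{a'}+H_{a'}-H_n\le H_a+H_{a'}-H_n\le\log K.$$
The same holds with the halves exchanged. Fix a partition with $\mathsf{TC}(A\mid B)+\mathsf{TC}(B\mid A)\le2\log K$.

**Few conditionals suffice.** The conditional densities $p(\cdot\mid\mathbf x_B)$ lie in a space of dimension at most $K'$, where $K'=K$ for a shallow NMM and $K'=K^2$ for a squared one. The mean of an integrable random vector in finite dimension is a finite convex combination of its values. Apply this to the pair formed by $p(\cdot\mid\mathbf X_B)$ and its total correlation. We obtain conditionals $p_m$ and weights $\lambda_m\ge0$ with
$$\sum_m\lambda_mp_m(\mathbf x_A)=p(\mathbf x_A),\qquad\sum_m\lambda_m\mathsf{TC}(p_m)=\mathsf{TC}(A\mid B).$$

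Now minimize the second sum over $\lambda\ge0$, subject to the first equation. That equation imposes at most $K'$ linear constraints and forces $\sum_m\lambda_m=1$. A minimizing vertex has at most $K'$ non-zero weights.

In this mixture, replace each $p_m$ by the product of its marginals, and call the result $q_A$. Joint convexity of KL bounds the divergence from the marginal $p_A$ to $q_A$ by $\mathsf{TC}(A\mid B)$. Construct $q_B$ in the same way. Then $q=q_Aq_B$ has at most $K'^2$ components, and
$$\mathrm{KL}(p\,\|\,q)=I(\mathbf X_A;\mathbf X_B)+\mathrm{KL}(p_A\|q_A)+\mathrm{KL}(p_B\|q_B)\le3\log K.\qquad\square$$

### B.3 RANDOM REGION GRAPHS

*Proof of Theorem 3.1.* We prove the bound with factor $1+8\varepsilon$ and rescale $\varepsilon$ at the end. Write $\mathsf{OPT}=\mathsf{OPT}_{K,R}(d)$.

For every $\Pi$, choose a model $p_\Pi=\sum_j\theta_{\Pi,j}p_{\Pi,j}$ within one nat of the infimum in Eq. (2). Set
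$$L=3\log N,\qquad D=3\sqrt{\tfrac12n\log R}\,\log(2Kn^2),$$
$$\ell(\mathbf x)=D-\mathbb E_\Pi\log p_\Pi(\mathbf x),\qquad\Delta(\mathbf x)=\ell(\mathbf x)+\log d(\mathbf x).$$
Thus $\Delta$ is the average excess loss of the circuits at a point, shifted by $D$. By Jensen's inequality, $e^{-\ell}$ has mass at most one. Eq. (3) gives

$$\mathbb E_d\Delta_+\le\Theta:=\mathsf{OPT}+D+2.\tag{5}$$

We compare the circuits with the components of Algorithm 1 on *every restriction* of $d$. This will turn a bound on average information into a bound on the number of components.

**A lower bound for the circuits.**

**Lemma B.3.** For every restriction $\rho$ of $d$ and every integer $1\le b\le n$,
$$\mathbb E_\rho\,\ell\ge\frac nb\,(H_b-3L).$$

*Proof.* *Cutting the tree.* While at least $\lceil b/2\rceil$ leaves remain, choose a lowest node with at least that many remaining leaves below it. Remove those leaves as a block. The node is a leaf, or both its children have fewer than $\lceil b/2\rceil$ remaining leaves, so the block has size at most $b$. Any leaves left at the end form one more block, attached to the root.

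This gives blocks $P_1,\dots,P_m$ of leaf positions and nodes $v_1,\dots,v_m$, with $m\le2n/b+1\le3n/b$. They depend only on the shape and on $b$.

*Making the selected labeling uniform.* Draw $\mathbf X\sim\rho$ independently of $\Pi$. Let $J$ be the first index maximizing $p_{\Pi,j}(\mathbf X)$, and let $\sigma=\pi_J$. Then $p_\Pi(\mathbf X)\le p_{\Pi,J}(\mathbf X)$. Given $\mathbf X$, each value of $\sigma$ has probability at most $R/n!$. Its conditional law therefore has KL divergence at most $\log R$ from uniform.

Every permutation is uniquely a product of transpositions $(1\,z_1)(2\,z_2)\cdots(n\,z_n)$ with $z_t\in\{t,\dots,n\}$. Changing one $z_t$ changes the permutation in at most three positions. The inequality of Marton [1986] couples any law $P$ with a product law $Q$ on $n$ coordinates so that they differ in at most $\sqrt{n\,\mathrm{KL}(P\|Q)/2}$ coordinates on average.

Apply this to $(z_t)$, conditionally on $\mathbf X$. We obtain a uniform labeling $\tau$, independent of $\mathbf X$, such that the set $E=\{t:\sigma(t)\ne\tau(t)\}$ satisfies
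$$\mathbb E|E|\le3\sqrt{\tfrac12n\log R}.$$

*Separating the blocks.* Apply Lemma B.1 to $p_{\Pi,J}$, first at each leaf in $E$. Then apply it at $v_1,\dots,v_m$ in order, with $F=\sigma(P_s\setminus E)$ at $v_s$. Since $\sigma(E)=\tau(E)$, we can regroup the factors to get

$$p_\Pi(\mathbf X)\le K^{m+|E|}\prod_{s=1}^mg_s(\mathbf X_{\tau(P_s)}).\tag{6}$$

Here the density $g_s$ is the product of $u_{v_s,\sigma(P_s\setminus E)}$ and the leaf envelopes of the variables $\tau(t)$ for $t\in E\cap P_s$.

*Paying for the dependence on $\mathbf X$.* Fix $s$ and $\Pi$. The set $\tau(P_s)$ and the density $g_s$ are determined by the description
$$\omega_s=\big(J,\ \{(t,\tau(t)):t\in E\cap P_s\}\big).$$
Give a description $\omega$ with $e$ pairs the weight $\alpha(\omega)=(2R)^{-1}(2n^2)^{-e}$. These weights sum to at most one. Writing $C_\omega$ and $g_\omega$ for the set and density that $\omega$ describes, we have
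$$\mathbb E_\rho\sum_\omega\alpha(\omega)\frac{g_\omega(\mathbf X_{C_\omega})}{\rho(\mathbf X_{C_\omega})}\le1.$$

Keep only the term $\omega=\omega_s$, apply Jensen's inequality, and average over $\Pi$. Because $\tau$ is uniform and independent of $\mathbf X$, we get
$$-\mathbb E\log g_s(\mathbf X_{\tau(P_s)})\ge H_{|P_s|}-\log(2R)-\mathbb E|E\cap P_s|\log(2n^2).$$

Finally, $|P_s|\le b$ implies $\sum_sH_{|P_s|}\ge\frac nbH_b$. Together with Eq. (6), this yields
$$-\mathbb E\log p_\Pi(\mathbf X)\ge\tfrac nbH_b-m\log(2KR)-\mathbb E|E|\log(2Kn^2)\ge\tfrac nb(H_b-3L)-D.\qquad\square$$

**A good component that carries little information.** Let $W=(A,j,S,T,\mathbf x'_S,\mathbf x'_T)$ collect the choices in one iteration of Algorithm 1. Let $\lambda$ be their law, and $r_W$ the resulting component.

**Lemma B.4.** Let $\rho=d(\cdot\mid U)$ with $d(U)\ge e^{-L}$, and let $\Gamma=\mathbb E_\rho\ell-H_n$. There is a joint law $P$ of $(\mathbf X,W)$, with $\mathbf X\sim\rho$, such that
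$$\mathbb E_P\log\frac{\rho(\mathbf X)}{r_W(\mathbf X)}\le(1+\varepsilon)\Gamma+8L,\qquad\mathrm{KL}(P\,\|\,\rho\otimes\lambda)\le\frac{35L}\varepsilon.$$

*Proof.* By Eq. (3), $\Gamma\ge0$. Let $b$ be the smallest integer in $[1,n/2]$ with $G(b)>7L/\varepsilon$. If there is none, let $b=\lfloor n/2\rfloor+1$. In both cases $G(j)\le7L/\varepsilon$ for all $j<b$.

Lemma B.3 says that $\Gamma\ge\frac nb(G(b)-3L)$. In the first case $4L\le\varepsilon(G(b)-3L)$, and in the second case $n/b\le2$. Either way,

$$\tfrac nb\,(G(b)+L)\le(1+\varepsilon)\Gamma+8L.\tag{7}$$

Let $c_j$ be the average of $-\mathbb E_\rho\log d(X_i\mid\mathbf X_T)$ over $|T|=j$ and $i\notin T$. The chain rule and $\rho\le e^Ld$ give $\sum_{j<b}c_j\le H_b+L$. Fix $j<b$ with $c_j\le(H_b+L)/b$.

Define $P$ with this fixed $j$. Draw $\mathbf X\sim\rho$, and independently draw $A,S,T$ as in Algorithm 1. Then draw, conditionally independently,
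$$\mathbf X'_T\sim\rho(\cdot\mid\mathbf X_A),\qquad\mathbf X'_S\sim\rho(\cdot\mid\mathbf X_B).$$

The pair $(\mathbf X_A,\mathbf X'_T)$ has the same law as $(\mathbf X_A,\mathbf X_T)$, and likewise for the other half. Hence $-\mathbb E_P\log r_W(\mathbf X)=nc_j$. Since $nc_j-H_n\le\frac nb(G(b)+L)$, Eq. (7) proves the first bound.

For the second bound, fixing $j$ contributes at most $\log n\le L$ to the divergence. The variable $\mathbf X'_T$ contributes
$$\mathbb E\log\frac{\rho(\mathbf X_T\mid\mathbf X_A)}{d(\mathbf X_T)}\le\mathbb E\,I(\mathbf X_T;\mathbf X_A)+L,$$
and $\mathbf X'_S$ contributes the symmetric term. By Lemma B.2, the two information terms sum to at most $\frac{n^2}{|A||B|}G(j)\le\frac92G(j)$. The total is at most $\frac{63}{2}L/\varepsilon+3L\le35L/\varepsilon$. □

**Almost every point has many good components.** Put
$$\varphi(t)=(1+\varepsilon)^2t+93L/\varepsilon,\qquad\kappa=e^{-289L/\varepsilon^2}.$$
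Say that a component $r$ *$t$-covers* $\mathbf x$ if $\log(d(\mathbf x)/r(\mathbf x))\le\varphi(t)$.

**Lemma B.5.** For $t\ge0$, let $U_t$ be the set of points $\mathbf x$ such that $\Delta(\mathbf x)\le t$ and $\lambda\{w:r_w\ t\text{-covers }\mathbf x\}<\kappa$. Then $d(U_t)<e^{-L}$.

*Proof.* Suppose not, and apply Lemma B.4 to $\rho=d(\cdot\mid U_t)$. Here $\Gamma=\mathbb E_\rho\Delta-\log d(U_t)\le t+L$. Under $P$, define
$$Y=\log\frac{\rho(\mathbf X)}{r_W(\mathbf X)},\qquad\iota=\log\frac{dP}{d(\rho\otimes\lambda)}.$$

The sum $Y+\iota$ is the log-likelihood ratio of $P$ against the law that draws $W\sim\lambda$ and then $\mathbf X\sim r_W$. So Eq. (3) applies to both $\iota$ and $Y+\iota$. With Lemma B.4, it gives
$$\mathbb E(Y+\iota)_+\le(1+\varepsilon)t+46L/\varepsilon,\qquad\mathbb E\iota_+\le36L/\varepsilon.$$

Markov's inequality and Eq. (3) now give three estimates:

- $Y+\iota\le(1+\varepsilon)^2t+92L/\varepsilon$ with probability at least $\varepsilon/(1+\varepsilon)\ge\varepsilon/2$.
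- $\iota>288L/\varepsilon^2$ with probability at most $\varepsilon/8$.
- $\iota<-L$ with probability at most $N^{-3}\le\varepsilon/8$.

Thus the event $\{Y\le\varphi(t),\ \iota\le288L/\varepsilon^2\}$ has probability at least $\varepsilon/4$ under $P$. Under $\rho\otimes\lambda$, its probability is at least $\frac\varepsilon4e^{-288L/\varepsilon^2}\ge\kappa$.

On this event $r_W$ $t$-covers $\mathbf X$, because $d\le\rho$ on $U_t$. This contradicts the definition of $U_t$. □

**Assembling the mixture.** Consider the thresholds $t_k=(1+\varepsilon)^k$ for $0\le k\le k^*$, where $k^*$ is the first index with $t_{k^*}\ge4nL/\varepsilon$. From $N\ge4$ and $4nL/\varepsilon\le N^4$, we get $k^*+2\le11\varepsilon^{-1}\log N$. Hence

$$n(k^*+2)e^{-L}\le1.\tag{8}$$

If $\Delta(\mathbf x)\le t_{k^*}$, let $t(\mathbf x)$ be the smallest threshold that is at least $\Delta(\mathbf x)$. Then $t(\mathbf x)\le1+(1+\varepsilon)\Delta_+(\mathbf x)$.

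Run Algorithm 1 with $M\ge L/\kappa$. Let $V$ be the set of points that have $\Delta(\mathbf x)>t_{k^*}$, or that none of $r_1,\dots,r_M$ $t(\mathbf x)$-covers. A point with $\Delta(\mathbf x)\le t_{k^*}$ outside all the sets $U_{t_k}$ is left uncovered with probability at most $(1-\kappa)^M\le e^{-L}$. By Eq. (5) and Lemma B.5,
$$\mathbb E\,d(V)\le\Theta/t_{k^*}+(k^*+2)e^{-L}.$$
With Eq. (8), this gives

$$4nL\,\mathbb E\,d(V)\le\varepsilon\Theta+4L.\tag{9}$$

On $V$ we use the component $r_0$, which equals one under our reference measure. Suppose $\delta=d(V)>0$. The restriction of $d$ to $V$ has univariate marginals bounded by $1/\delta$, so its profile has $H_1\ge\log\delta$. Lemma B.3 with $b=1$ yields
$$\int_Vd\log\frac d{r_0}\le\int_Vd\,\Delta+n\delta\Big(3L+\log\frac1\delta\Big)\le\int_Vd\,\Delta+4nL\delta+1.$$
The last step uses $\log n\le L$ and $n\delta\log\frac1{n\delta}\le1$.

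Outside $V$ we use a covering component. Every component has weight $1/(M+1)$, so Eqs. (5) and (9) give
$$\mathbb E\,\mathrm{KL}(d\,\|\,q)\le\log(M+1)+\big((1+\varepsilon)^3+\varepsilon\big)\Theta+\frac{93L}\varepsilon+4L+5.$$

We have $(1+\varepsilon)^3+\varepsilon\le1+8\varepsilon$, $D=\mathcal O(\sqrt{n\log R}\log N)$ and $L/\kappa=N^{\mathcal O(1/\varepsilon^2)}$. Replacing $\varepsilon$ by $\varepsilon/8$ completes the proof of Theorem 3.1. □

**Remark B.1.** The law of $\Pi$ entered only through the bound $R/n!$ in Lemma B.3. If we keep the best of $Q$ independent draws of $\Pi$, that bound becomes $QR/n!$. Theorem 3.1 then holds with $\sqrt{n\log(QR)}$ in place of $\sqrt{n\log R}$, and with the same $M$.

### B.4 LOWER BOUNDS

We use two published results.

- *Balanced decomposition* [Martens and Medabalimi, 2014, Theorem 38]. A density computed by a smooth and decomposable monotonic PC of size $s$ is a convex combination of at most $s^2$ densities $q_w(\mathbf x_{A_w})q_w(\mathbf x_{B_w})$. Each $(A_w,B_w)$ is a partition of the variables with both parts of size at least $n/3$.
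- *Two-function hypercontractivity* [O'Donnell, 2014, Chapter 10]. For independent uniform $\mathbf Y,\mathbf Z\in\{\pm1\}^k$ and $\eta\in[0,1]$,
$$\mathbb E\Big[f(\mathbf Y)g(\mathbf Z)\prod_j(1+\eta Y_jZ_j)\Big]\le\|f\|_{1+\eta}\|g\|_{1+\eta}.$$

**Lemma B.6.** For integers $b\ge2$ and $m\ge1$, there is a squared NMM $p$ with $(b+1)^m$ components, over $n=3bm$ variables with 16 values each, such that every monotonic PC $q$ of size $s$ satisfies
$$\mathrm{KL}(p\,\|\,q)\ge\frac m2-\frac{m+2\log s}{\sqrt b}.$$

*Proof.* Let $k=bm$ and identify each domain with $\mathbb F_2^4$. Choose $k$ linear forms on $(\mathbb F_2^4)^n$ whose restrictions to any $k$ variables are linearly independent. They exist because random forms fail with probability at most $2^{3k}(2^k-1)16^{-k}<1$.

Let $\chi_1,\dots,\chi_k$ be the corresponding $\pm1$-valued characters. They are factorized, and they are independent uniform signs under the uniform distribution $\nu$. Split them into $m$ groups of size $b$. With $\eta=b^{-1/2}$, let $S_a$ be $\eta$ times the sum of group $a$. Define
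$$p=\nu\prod_{a=1}^m\tfrac12(1+S_a)^2.$$

This is a squared NMM with $(b+1)^m$ components, and $\mathbb E_p\chi_j=\eta$. Since $\mathbb E_\nu(1+S_a)^4\le10$,
$$\mathrm{KL}(p\,\|\,\nu)\le\log\mathbb E_\nu(p/\nu)^2\le m.$$
The test function $\Phi=\prod_j(1+\eta\chi_j)$ satisfies
$$\mathbb E_p\log\Phi=k\Big(\tfrac{1+\eta}2\log(1+\eta)+\tfrac{1-\eta}2\log(1-\eta)\Big)\ge\frac{k\eta^2}2=\frac m2.$$

Assume $\mathrm{KL}(p\|q)<\infty$ and take a balanced decomposition of $q$. Draw $\mathbf X\sim p$, and then draw $W$ from the posterior over its terms under $q$. Let $p_w$ be the law of $\mathbf X$ given $W=w$. By the chain rule,
$$\mathrm{KL}(p\,\|\,q)\ge\mathbb E\,\mathrm{KL}(p_W\|q_W),\qquad\mathbb E\,\mathrm{KL}(p_W\|\nu)=\mathrm{KL}(p\|\nu)+I(\mathbf X;W)\le m+2\log s.$$

Fix $w$, and factor $\chi_j=Y_jZ_j$ across $(A_w,B_w)$. Both parts contain at least $k$ variables, so $(\mathbf Y,\mathbf Z)$ is uniform under $\nu$. Under $p_w$, let $\delta_Y,\delta_Z,\delta_{YZ}$ be the divergences from uniform of the laws of $\mathbf Y$, $\mathbf Z$ and $(\mathbf Y,\mathbf Z)$.

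Let $f$ and $g$ be the two marginal densities relative to uniform, raised to the power $1/(1+\eta)$. Hypercontractivity gives $\mathbb E_\nu[fg\Phi]\le1$. By Eq. (3),
$$\delta_{YZ}\ge\frac{\delta_Y+\delta_Z}{1+\eta}+\mathbb E_{p_w}\log\Phi.$$
Under $q_w$, the variables $\mathbf Y$ and $\mathbf Z$ are independent. Therefore
$$\mathrm{KL}(p_w\|q_w)\ge\delta_{YZ}-\delta_Y-\delta_Z\ge(1+\eta)\,\mathbb E_{p_w}\log\Phi-\eta\,\mathrm{KL}(p_w\|\nu).$$
Averaging over $w$ proves the lemma. □

*Proof of Theorem 4.1.* Choose $b$ such that $1+2C\log(b+1)\le\sqrt b/4$. For $K=(b+1)^m$ and $s\le K^C$, Lemma B.6 gives
$$\mathrm{KL}(p\,\|\,q)\ge\frac m4=\frac{\log K}{4\log(b+1)}.\qquad\square$$

*Proof of Theorem 4.2.* Let $p$ consist of $\lfloor n/(3b)\rfloor$ independent copies of the density in Lemma B.6 with $m=1$. Let any remaining variables be independent and uniform. Choose a vtree in which each copy is the scope of a node. On it, $p$ is the square of a circuit of width at most $b+1$.

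Apply the chain rule to $\mathrm{KL}(p\|q)$ over the copies. Each term compares one copy with a conditional marginal of $q$. Fixing and summing out variables preserves monotonicity, smoothness and decomposability, and does not increase size. By Lemma B.6 and the choice of $b$, each term is at least $1/4$. □

*Proof of Proposition 4.1.* Let $d$ draw $g^2$ independent uniform symbols from $[K]$ and copy each into $n/g^2$ variables. We use ordinary Shannon entropies here, so $H(\mathbf X)=g^2\log K$.

The balanced tree has $n/g$ subtrees with $g$ leaves. As $n$ grows, the probability that a given one contains two copies of the same symbol tends to
$$1-\prod_{j<g}(1-j/g^2)\ge1-e^{-1/4}>\tfrac15.$$

In each such subtree, model one pair of copies as equal and uniform. Model all other variables as independent and uniform. Each node separates at most one tied pair, so this model has width at most $K$. Each pair saves $\log K$ nats over the uniform model, and on average there are at least $n/(5g)=2\varepsilon n$ pairs. Hence
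$$(1+\varepsilon)\,\mathsf{OPT}_{K,1}(d)\le(1+\varepsilon)\big((1-2\varepsilon)n-g^2\big)\log K\le\big((1-\varepsilon)n-g^2\big)\log K.$$

Now let $q$ have $M$ components, and let $W$ index the component that is largest at $\mathbf X\sim d$. Then
$$-\mathbb E\log q(\mathbf X)\ge\sum_iH(X_i\mid W)\ge\frac n{g^2}H(\mathbf X\mid W)\ge n\log K-\frac n{g^2}\log M.$$
If $M\le K^{1/(200\varepsilon)}$, the subtracted term is at most $\frac12\varepsilon n\log K$. Subtracting $H(\mathbf X)$ and comparing the two displays proves the claim. □

## C RELATED WORKS

**Exact separations.** Glasser et al. [2019] compare non-negative and squared tensor networks. After the separation of Loconte et al. [2023], both Loconte et al. [2025] and Wang and Van den Broeck [2025] proved one in the opposite direction. Gonçalves and Zuidberg Dos Martires [2026] show that the original separating functions are also hard for unstructured monotonic PCs. Depth separations appear in Martens and Medabalimi [2014] and Cohen et al. [2016]. Zhao et al. [2026] study the cost of a mismatched vtree through separation rank. These works exhibit targets on which one class fails. Theorem 3.1 is instead a simulation that holds for every target. We know of no earlier bound of this kind, even for monotonic circuits.

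**Lower bounds under approximation.** Leland and Choi [2025] prove approximation lower bounds for deterministic circuits. Le [2026] proves nearly linear KL lower bounds against unstructured monotonic PCs for planar noisy-loop models. That work also conditions a circuit on the variables outside a block, as we do for Theorem 4.2. Our targets are small squared circuits. A robust two-party gap between squared and positive models is implicit in Ambainis et al. [2003]. The proof of Lemma B.6 bounds a relaxed form [Gastpar and Sula, 2019] of the common information of Wyner [1975], for all balanced partitions at once.

**Decompositions into product measures.** That conditioning on random variables weakens correlations is the pinning lemma of Montanari [2008] and Raghavendra and Tan [2012]. Anari et al. [2024] use a block version for parallel sampling. Austin [2018] decomposes measures of small dual total correlation into terms that are close to products in transportation distance, and Eldan [2018] gives related decompositions with small covariance. We build on this principle. Our bounds are in KL divergence for the whole joint distribution, and Theorem 3.1 needs no assumption that correlations are small.

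**Other borrowed tools.** The use of Auerbach bases in Lemma B.1 is familiar from $\ell_p$ regression [Dasgupta et al., 2009]. The reduction to few conditionals in Theorem 2.1 is the support argument of Ahlswede and Körner [1975]. Resampling a conditionally independent copy is a standard device, used notably by Zhang and Yeung [1998]. Converting information into a number of sampled components follows the usual random coding argument.
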